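# Fair Penalization of the Sparse Cholesky Factor for Gaussian Chains and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Tsay proposed the equi-angular rule for sharing one tuning parameter among the lasso regressions of a modified Cholesky decomposition. Their simulations found it insensitive to unequal innovation variances. We determine how far this insensitivity goes for normal data under the Kullback-Leibler loss. Consider Markov chains of length $m$ in their natural order, with squared neighboring correlations at most $1-\delta$. If the sample size $n$ satisfies $\log(1/\delta)\ll m\ll n$, the equi-angular estimator, tuned from $m$ and $n$ alone, has worst-case loss per variable within an arbitrarily small relative error of
$$\frac{2\log m+\frac12\log(1/\delta)}{n}.$$
No choice of the $m-1$ penalties does better, even one made by an oracle. For a Markov tree with $L$ leaves in any fixed order, the loss per variable is $O(L\log(m/\delta)/n)$ whenever this quantity is small. For a fixed autoregression whose innovation variances differ by a factor $K$, the equi-angular loss grows only logarithmically in $K$. When $K\le m\le n$, the equi-sparse and penalized likelihood losses can be at least linear in $K$.

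*Key words:* Brownian majorant, Covariance matrix estimation, Equi-angular, Markov chain, Modified Cholesky decomposition, Square-root lasso

## 1. Introduction

An $m\times m$ covariance matrix can be estimated by regressing each variable on its predecessors (Pourahmadi [14]). If the lasso is used, there are $m-1$ penalties to choose, and in practice they are tied to one parameter. The $L_1$-penalized normal likelihood of Huang et al. [10] makes each penalty proportional to the residual variance. Chang and Tsay [5] argued that fairness calls for the residual standard deviation instead, and named this the equi-angular method. They also proposed the equi-sparse method, in which each penalty is a common fraction of the smallest penalty that removes all coefficients.

To test fairness, they took an autoregression with coefficient $0.8$ and multiplied every second innovation variance by 16. With $m=80$ and $n=100$, the Kullback-Leibler loss moved from 5.37 to 10.10 for the penalized likelihood, and from 4.67 to 8.83 for the equi-sparse method. For the equi-angular method it moved from 4.99 to 4.79. We ask what happens when 16 becomes an arbitrary number $K$ and the pattern of the variances is arbitrary. Does the equi-angular method stay insensitive, and could another rule do better?

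The general theory of the lasso does not settle this. Each equi-angular regression is a square-root, or scaled, lasso (Belloni et al. [3], Sun and Zhang [15]). Unequal variances make neighboring variables almost collinear. If a relevant predictor has squared correlation $1-\delta$ with another predictor, the squared restricted eigenvalue is at most $2\delta$. The resulting bounds are no better than $\log m/(n\delta)$, and $\delta$ can be of order $1/K$.

Sharper results exist for related problems. Koltchinskii and Minsker [13] treat Brownian and other correlated designs with well-separated signals. Dalalyan et al. [7] and Guntuboyina et al. [9] treat total variation penalties on a regular grid, and Chatterjee and Lafferty [6] treat flows on trees. Other estimators can avoid conditions on the eigenvalues. Examples are the $L_0$ method of Verzelen [17], the greedy and hybrid methods of Kelner et al. [11], and preconditioning with a known design covariance [12]. The experiments in [11] suggest that long chains are a real obstacle for standard $L_1$ methods. For general designs, lower bounds that hold for every value of the lasso penalty are given by Zhang et al. [18] and Bellec [2].

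We show that on chains the true dependence is on $\log(1/\delta)$, and not on $1/\delta$. In the natural order, and for $\log(1/\delta)\ll m\ll n$, we find the exact leading constants. In this regime the equi-angular rule is asymptotically minimax among all ways of choosing the penalties. The term $2\log m$ is the familiar cost of variable selection. The term $\frac12\log(1/\delta)$ appears to be new. It arises because near-copies of a relevant predictor can be exchanged for it at almost no cost in penalty. The noise that they absorb is measured by the energy of a concave majorant of Brownian motion.

The upper bound extends to trees and to any fixed ordering, at the price of a factor equal to the number of leaves. For $\delta\le m^{-4}$ this factor cannot be avoided. Our proofs use the Gaussian width and statistical dimension methods of Gordon [8], Chandrasekaran et al. [4] and Amelunxen et al. [1]. The link between $L_1$ penalties and monotone cones is also used in [9].

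Section 2 defines the estimators and states the results. Section 3 studies Brownian majorants. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses the scope of the results.

## 2. The Estimation Methods and Their Losses

### 2.1. The Modified Cholesky Decomposition

We observe $n$ independent copies of $y\sim N_m(0,\Sigma)$. Write $y_j=\sum_{k<j}\phi_{jk}y_k+\varepsilon_j$, where the innovations $\varepsilon_j$ are independent with variances $\sigma_j^2$. Then $T\Sigma T'=D$, where $T$ is unit lower triangular with entries $-\phi_{jk}$ and $D=\mathrm{diag}(\sigma_j^2)$. Estimates of $T$ and $D$ define $\widehat\Sigma$.

We use the Kullback-Leibler loss of [5],
$$\Delta=\mathrm{tr}(\widehat\Sigma^{-1}\Sigma)-\log|\widehat\Sigma^{-1}\Sigma|-m .$$
Put $h_j=\widehat\phi_j-\phi_j$ and $\|h\|^2=\mathrm{var}(h'y)$. Then $\Delta=\sum_j\Delta_j$, where
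$$\Delta_j=\frac{\sigma_j^2+\|h_j\|^2}{\widehat\sigma_j^2}-\log\frac{\sigma_j^2}{\widehat\sigma_j^2}-1\ \ge\ \log\Big(1+\frac{\|h_j\|^2}{\sigma_j^2}\Big). \tag{1}$$
The inequality follows by minimizing over $\widehat\sigma_j^2$.

### 2.2. Balancing Rules

For vectors in $\mathbb R^n$, let $\langle\mathbf a,\mathbf b\rangle=\mathbf a'\mathbf b/n$ and $|\mathbf a|_n^2=\langle\mathbf a,\mathbf a\rangle$. Let $\mathbf y_j$ hold the observations of $y_j$, and put $\mathbf Y_j=[\mathbf y_1,\dots,\mathbf y_{j-1}]$ and $w_k=|\mathbf y_k|_n$. The $j$-th regression is
$$\text{minimize}\quad \tfrac12|\mathbf y_j-\mathbf Y_j\phi|_n^2+\lambda_j\sum_{k<j}w_k|\phi_k|, \tag{2}$$
and $\widehat\sigma_j=|\mathbf y_j-\mathbf Y_j\widehat\phi_j|_n$. After rescaling the tuning parameters of [5], the equi-angular, penalized likelihood and equi-sparse rules are, respectively,
$$\lambda_j=\eta\,\widehat\sigma_j,\qquad \lambda_j=\xi\,\widehat\sigma_j^2,\qquad \lambda_j=\nu\max_{k<j}|\langle\mathbf y_k,\mathbf y_j\rangle|/w_k. \tag{3}$$
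Every local optimum of the penalized likelihood satisfies the second relation [5, Section 2.4]. The first relation is the optimality condition for
$$\text{minimize}\quad |\mathbf y_j-\mathbf Y_j\phi|_n+\eta\sum_{k<j}w_k|\phi_k|. \tag{4}$$
We take any solution of (4) as the equi-angular estimator, so that $n<m$ is allowed. Its loss is denoted by $\Delta_a(\eta)$.

For $n\ge m$, let $\Delta^*$ be the infimum of $\Delta$ over all $\lambda_2,\dots,\lambda_m\ge0$ in (2) and all positive variance estimates. The infimum is taken for the realized sample, with knowledge of $\Sigma$. It bounds the loss of every balancing rule from below.

### 2.3. Main Results

Let $\rho_{kl}$ denote the correlations. Let $\mathcal T(L,\delta)$ be the set of $\Sigma$ such that $y$ is Markov with respect to a tree on $\{1,\dots,m\}$ that has at most $L\le m$ leaves and satisfies $1-\rho_{kl}^2\ge\delta$ on every edge. The labeling of the tree is arbitrary, so the class includes every permutation of its members. Let $\mathcal M(\delta)\subset\mathcal T(2,\delta)$ be the subclass in which the tree is the path $1,2,\dots,m$.

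The letters $c,C,C_0$ denote positive absolute constants, and $C_\tau$ depends only on $\tau$. The values of $c$, $C$ and $C_\tau$ may change from line to line. "With high probability" means with probability tending to one as $m\to\infty$.

**Theorem 2.1.** *Let $m\ge2$ and $\Sigma\in\mathcal T(L,\delta)$. Put*
$$q=\max_k\#\{l\ne k:|\rho_{kl}|\ge1/20\},\qquad N=\min\{\log(2/\delta),\,q\}.$$
*If $\eta^2\ge C_0\log m/n$ and $L(\eta^2+N/n)\le c$, then with probability at least $1-C/m$,*
$$\Delta_a(\eta)\le CmL\,(\eta^2+N/n).$$

For chains in their natural order, the constants can be identified.

**Theorem 2.2.** *Fix $\gamma>0$. Let $n$ and $\delta\in(0,1/2]$ depend on $m$.*

*(a) Fix $\kappa>2$ and put $\eta^2=\kappa\log m/n$. If $\log(m/\delta)=o(n)$, then with high probability, uniformly over $\mathcal M(\delta)$,*
$$\Delta_a(\eta)\le(1+\gamma)\frac mn\Big(\kappa\log m+\frac12\log\frac1\delta\Big).$$

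*(b) If $\log(1/\delta)=o(m)$ and $m=o(n)$, there are matrices $\Sigma\in\mathcal M(\delta)$ for which, with high probability,*
$$\Delta^*\ge(1-\gamma)\frac mn\Big(2\log m+\frac12\log\frac1\delta\Big).$$

The next result answers the question raised by the simulation in [5].

**Theorem 2.3.** *Let $y_j=0.8y_{j-1}+\varepsilon_j$ with $y_0=0$ and all $\sigma_j^2\in[1,K]$. Let $n\ge m$ and $\eta^2=C_0\log m/n$. Each statement below holds with high probability, where $K$ may depend on $m$.*

*(a) If $\log(mK)\le cn$, then $\Delta_a(\eta)\le Cm\log(mK)/n$, for any such variances and after any fixed permutation of the variables.*

*(b) For some such variances, $\Delta^*\ge cm\min\{m,\log(mK)\}/n$.*

*(c) Let $\sigma_j^2=K$ for odd $j$ and $\sigma_j^2=1$ for even $j$. Then $\Delta_a(\eta)\le Cm\log m/n$, whatever $K$ is. With $K'=\min(K,m)$, the penalized likelihood and equi-sparse estimators have*
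$$\Delta\ge c\,\frac mn\,K'\log\frac{em}{K'}$$
*simultaneously for all $\xi$, all local optima and all $\nu$.*

For comparison, the sample covariance matrix has loss of order $m^2/n$ when $n\ge2m$. A variance ratio $K=m$ can reduce the other two rules to this level. For the equi-angular rule, $K$ must be exponential in $m$.

The last result shows that branching removes this protection.

**Theorem 2.4.** *Let $n\ge m$, $2\le L\le m$ and $\delta\le m^{-4}$. There is $\Sigma\in\mathcal T(L,\delta)$, with at most one nonzero $\phi_{jk}$ in each row, for which with high probability*
$$\Delta^*\ge cm\min\{m,\,L\log(1/\delta)\}/n .$$

### 2.4. Notation and Standard Facts

We use three published facts; see [16] for the first and the last part of the second.

* **(F1)** A $b$-Lipschitz function of a standard normal vector has variance at most $b^2$. It exceeds its mean by $bu$ with probability at most $e^{-u^2/2}$.
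* **(F2)** (Gordon [8].) Let the $n$ rows of $\mathbf X$ be independent copies of a centered normal vector $x$ of dimension at most $m$. Let $\mathcal H$ be a compact set on which $\mathrm{var}(h'x)=1$, and put $\omega=E\max_{\mathcal H}h'x$. Each of the following holds with probability at least $1-e^{-u^2/2}$:
$$\sqrt n\min_{\mathcal H}|\mathbf Xh|_n\ge\sqrt{n-1}-\omega-u,\qquad \sqrt n\max_{\mathrm{var}(h'x)=1}|\mathbf Xh|_n\le\sqrt n+\sqrt m+u .$$
* **(F3)** (Amelunxen et al. [1].) The projection of a standard normal vector on the cone $\{\theta_1\ge\dots\ge\theta_p\ge0\}$ has expected squared length $\frac12\sum_{i\le p}1/i$.

Both $\Delta_a(\eta)$ and $\Delta^*$ are invariant under changes of the scales and signs of the variables. On a tree we may therefore assume that all correlations are nonnegative.

Let $x_k$ be $y_k$ scaled to unit variance, and let $\mathbf x_k$ be its data vector. From now on $w_k=|\mathbf x_k|_n$ and $\mathbf u_k=\mathbf x_k/w_k$. Within row $j$ we divide the response and the penalty by $\sigma_j$ and drop the subscript $j$. The row then reads $\mathbf y=\mathbf X\beta+\boldsymbol\varepsilon$ with standard normal noise. We write $h=\widehat\beta-\beta$, $\|h\|^2=\mathrm{var}(h'x)$ and $\mathbf e=\mathbf Xh$.

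Fix $\tau\in(0,1/20]$. Let $\mathcal E$ be the event that, for all $k\ne l$ and in every row,
$$|w_k-1|\le\tau,\quad |\langle\mathbf u_l,\mathbf x_k\rangle-\rho_{kl}|\le\tau,\quad |\mathbf x_k-\rho_{kl}\mathbf x_l|_n\le(1+\tau)\sqrt{1-\rho_{kl}^2},\quad \big||\boldsymbol\varepsilon|_n-1\big|\le\tau .$$
Chi-squared tail bounds give $P(\mathcal E)\ge1-Cm^2e^{-c\tau^2n}$.

## 3. Brownian Majorants

### 3.1. Majorants on a Line

Let $B$ be a standard Brownian motion and let $\mathcal G=\{s_1<\dots<s_p\}\subset(0,\infty)$. With $s_0=0$ and $g(0)=0$, the energy of a function $g$ on $\mathcal G$ is
$$\sum_i\frac{(g(s_i)-g(s_{i-1}))^2}{s_i-s_{i-1}} .$$
Let $R(\mathcal G)^2$ be the least energy of a function with $g\ge B$ on $\mathcal G$.

In terms of the normalized increments of $B$, $R(\mathcal G)$ is the distance from a standard normal vector to a closed convex cone. It is therefore 1-Lipschitz. It also equals the length of the projection on the polar cone, so
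$$R(\mathcal G)=\sup_{b\ge0,\ b\ne0}\frac{\big(\sum_i b_iB(s_i)\big)_+}{\mathrm{sd}\big(\sum_i b_iB(s_i)\big)} . \tag{5}$$
Its distribution does not change when $\mathcal G$ is rescaled. For $\mathcal G=\{1,\dots,p\}$ the polar cone is the one in (F3). We write $\|R\|_2=(ER^2)^{1/2}$.

**Lemma 3.1.** *Let $x=s_p/s_1$.*

*(a) $\|R(\mathcal G)\|_2\le(\frac12\log x)^{1/2}+C$.*

*(b) If $s_{i+1}\le(1+\theta)s_i$ for all $i\ge1$, where $\theta\le1$, then $\|R(\mathcal G)\|_2\ge(1-C\theta^{1/4})(\frac12\log x)^{1/2}-C$.*

*Proof.* Consider finite sets $\mathcal G_1$ and $\mathcal G_2$ with $\min\mathcal G_2=1$ and $\mathcal G_1\subset I=[1,\max\mathcal G_2]$. Interpolate $B$ and its optimal majorant linearly between the points of $\{0\}\cup\mathcal G_2$, obtaining $B_2$ and $g_2$. For $i\ge0$, let $b_i$ be the maximum of $|B-B_2|$ on $I\cap[2^i,2^{i+1}]$. The function
$$g_2(s)+\max_i b_i\min(1,2^{-i}s)$$
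majorizes $B$ on $I$. The energy of a maximum of functions is at most the sum of their energies. Restricting a function to a grid does not increase its energy. Hence
$$R(\mathcal G_1)\le R(\mathcal G_2)+\Big(\sum_i2^{-i}b_i^2\Big)^{1/2}. \tag{6}$$
On each gap of $\mathcal G_2$, $B-B_2$ is a Brownian bridge. So $Eb_i^4$ is at most $C$ times the sum of the squared lengths of the gaps that meet $[2^i,2^{i+1}]$.

Rescale so that $s_1=1$. For (a), take $\mathcal G_1=\mathcal G$ and $\mathcal G_2=\{1,\dots,\lceil x\rceil\}$. Then $Eb_i^4\le C2^i$, and $\sum_i2^{-i}Eb_i^2\le C$. For (b), take $\mathcal G_1=\{1,\dots,\lfloor x\rfloor\}$ and $\mathcal G_2=\mathcal G$. Then $Eb_i^4\le C\theta4^i$, and $\sum_i2^{-i}Eb_i^2\le C\sqrt\theta(1+\log x)$. Both claims follow from (6) and (F3). □

### 3.2. Majorants on a Tree

Let $\Sigma\in\mathcal T(L,\delta)$ and fix a row $j\ge2$. Delete $1,\dots,j-1$ from the tree, and let $\mathcal U$ be the component that contains $j$. Let $S$ be the set of predecessors adjacent to $\mathcal U$.

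Removing $\mathcal U$ from the original tree leaves disjoint branches, each rooted at one vertex $a\in S$. Each branch contains a leaf of the tree. Hence $|S|\le L$, and the branches are covered by at most $L$ paths starting at their roots.

By the Markov property, $\beta$ is supported on $S$. The inverse correlation matrix $\Omega$ has nonpositive off-diagonal entries, so $-\Omega_{\mathcal U\mathcal U}^{-1}\Omega_{\mathcal US}$ is entrywise nonnegative. Thus $\beta\ge0$.

Let $\mathcal V$ be the set of branch vertices other than the roots. For $k\in\mathcal V$ in the branch of $a$, put
$$c_k=\rho_{ak},\qquad v_k=x_k-c_kx_a .$$
The vector $v$ is independent of $x_S$ and of the innovation in row $j$. Its parts on different branches are independent. Write $\|h\|_V^2=\mathrm{var}(\sum_{\mathcal V}h_kv_k)$, and let $\|\cdot\|_{V*}$ be the dual norm.

Call $k\in\mathcal V$ *near* if $c_k\ge\tau$, and *far* otherwise. Every vertex between a near vertex and its root is near. For near $k$, put
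$$B_k=v_k/c_k,\qquad s_k=c_k^{-2}-1\in[\delta,\tau^{-2}],$$
and put $B_a=s_a=0$ at the roots. Correlations multiply along paths. Therefore $B$ has independent increments along the edges, with variances equal to the increments of $s$. Define
$$t_0=\sqrt{2\log m}+2+2\tau^{-1}\sqrt{2\log(20L)},\qquad M(h)=\sum_{k\text{ near}}(h_k)_-+\sum_{k\text{ far}}|h_k|,$$
where $(h_k)_-=\max(-h_k,0)$.

Let $\mathcal Z$ be the box of vectors with $-t_0\le z_k\le0$ for near $k$ and $|z_k|\le t_0$ for far $k$. Put $R(v)=\min_{z\in\mathcal Z}\|v-z\|_{V*}$. This is a 1-Lipschitz function of the whitened vector $v$, and for every $h$,
$$\sum_{k\in\mathcal V}h_kv_k\le R(v)\|h\|_V+t_0M(h). \tag{7}$$
Positive coefficients on near vertices do not enter $M(h)$. This matters because the lasso penalty hardly controls them.

**Lemma 3.2.** *Suppose that $\ell\le L$ paths from the roots cover the branches, and that there are $p$ near vertices. Then*
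$$ER(v)\le4+\min\Big\{\sqrt p,\ \sqrt\ell\,\Big(\sqrt{\tfrac12\log(1/\delta)}+C_\tau\Big)\Big\}.$$

*Proof.* Define energy on the near vertices as in Section 3.1, summing over edges. Let $R_0^2$ be the least energy of a function $g$ that vanishes at the roots and majorizes $B$. Again $R_0$ is 1-Lipschitz.

The choice $g=B$ gives $ER_0^2\le p$. Alternatively, take the optimal majorant on each of the $\ell$ paths. Extend it so that it is constant along all other edges and zero on other branches. The maximum of these functions is admissible, so Lemma 3.1(a) gives
$$\|R_0\|_2\le\sqrt\ell\,\Big(\sqrt{\tfrac12\log(1/\delta)}+C_\tau\Big).$$

Let $b=\max|B_k|$ over the near vertices. Truncating the optimal $g$ to $[0,b]$ preserves admissibility and does not increase the energy. Extend $g$ to far vertices by its value at the last near ancestor or root, and put $f_k=c_kg_k$.

For an edge $e$ leading to a near vertex, denote increments along $e$ by $\partial_e$. Then $\mathrm{cov}(\partial_eB,v_k)=c_k\partial_es$ if $e$ lies between $k$ and its root, and the covariance is zero otherwise. Holding $g$ fixed, $f$ is thus the vector of covariances of $v$ with $\sum_e(\partial_eg/\partial_es)\,\partial_eB$. The variance of this sum is the energy of $g$. Hence $\|f\|_{V*}\le R_0$.

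We have $v_k-f_k\in[-2b,0]$ at near vertices, and $|v_k-f_k|\le|v_k|+b$ at far vertices. The reflection principle on each path gives $b\le\tau^{-1}\sqrt{2\log(20L)}$ with probability at least $0.9$. A union bound gives $\max|v_k|\le\sqrt{2\log m}+2$ with probability at least $0.98$. On these events $v-f\in\mathcal Z$, so $R(v)\le R_0$.

By (F1), $R(v)\le ER_0+2$ with probability at least $0.88-e^{-2}>e^{-2}$. Applying (F1) to $-R(v)$ gives $ER(v)\le ER_0+4$. □

## 4. Upper Bounds for the Equi-Angular Estimator

### 4.1. A Bound for One Regression

Keep the notation of Section 3.2, and extend $h$ by zero to all of $S\cup\mathcal V$. For $a\in S$, put $\bar h_a=h_a+\sum c_kh_k$, where the sum is over the other vertices of the branch of $a$. Let $\Gamma$ be the correlation matrix of $x_S$. Then
$$h'x=\bar h'x_S+\sum_{\mathcal V}h_kv_k,\qquad \|h\|^2=\bar h'\Gamma\bar h+\|h\|_V^2 . \tag{8}$$
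For a vector $z$ indexed by $S$, write $\|z\|_*^2=z'\Gamma^{-1}z$.

We first bound the vector $w_S$ of sample weights. Let $S'$ consist of $S$ and the vertices of degree at least three in the smallest subtree containing $S$. Then $|S'|\le2|S|-1$, and $x_{S'}$ is Markov on the reduced tree. The quadratic form $\|w_S\|_*^2$ can only increase when $S$ is enlarged to $S'$. So, on $\mathcal E$,
$$\|w_S\|_*^2\le w_{\rm root}^2+\sum_{(k,l)}\frac{(w_k-\rho_{kl}w_l)^2}{1-\rho_{kl}^2}\le(1+\tau)^2(2|S|-1). \tag{9}$$
The sum is over the edges of the reduced tree, with $l$ the parent of $k$. We used $|w_k-\rho_{kl}w_l|\le|\mathbf x_k-\rho_{kl}\mathbf x_l|_n$.

Since $\beta\ge0$ is supported on $S$, passing from $\beta$ to $\beta+h$ increases $\sum w_k|\beta_k|$ by at least
$$\Pi(h)=\sum_Sw_ah_a+\sum_{\mathcal V}w_k|h_k| .$$
Put
$$t=\eta\sqrt n,\qquad \bar{\boldsymbol\varepsilon}=\boldsymbol\varepsilon/|\boldsymbol\varepsilon|_n,\qquad Z_k=\sqrt n\langle\bar{\boldsymbol\varepsilon},\mathbf x_k\rangle,\qquad F(h)=\langle\bar{\boldsymbol\varepsilon},\mathbf Xh\rangle-\eta\Pi(h).$$
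The vector $Z$ has the same distribution as $x$ on $S\cup\mathcal V$. Let $\mathbf v_k=\mathbf x_k-c_k\mathbf x_a$, where $a$ is the root of $k$. Direct substitution gives
$$\sqrt nF(h)=(Z_S-tw_S)'\bar h+\sum_{\mathcal V}h_k\sqrt n\langle\bar{\boldsymbol\varepsilon}-\eta\mathbf u_a,\mathbf v_k\rangle-t\sum_{\mathcal V}\big(w_k|h_k|-\langle\mathbf u_a,\mathbf x_k\rangle h_k\big). \tag{10}$$

Suppose $\eta\le\tau$. Conditioning on $\boldsymbol\varepsilon$ and $\mathbf X_S$ shows that
$$\sqrt n\langle\bar{\boldsymbol\varepsilon}-\eta\mathbf u_a,\mathbf v_k\rangle=\alpha_a\widetilde v_k,\qquad \alpha_a=|\bar{\boldsymbol\varepsilon}-\eta\mathbf u_a|_n\in(0,1+\tau],$$
where $\widetilde v$ has the distribution of $v$. The branches are independent. So (7) bounds the second term of (10) by $(1+\tau)\{R(\widetilde v)\|h\|_V+t_0M(h)\}$.

Every summand in the last sum of (10) is nonnegative, by the Cauchy-Schwarz inequality. On $\mathcal E$, that sum is at least $(1-3\tau)M(h)$.

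If $t\ge(1+8\tau)t_0$, then $(1-3\tau)t-(1+\tau)t_0\ge\tau t$. Using (8), we conclude that on $\mathcal E$, for all $h$,
$$\sqrt nF(h)\le r\|h\|-\tau tM(h),\qquad r^2=\big(\|Z_S\|_*+t\|w_S\|_*\big)^2+(1+\tau)^2R(\widetilde v)^2 . \tag{11}$$
Write $r_j$ and $R_j$ for $r$ and $R(\widetilde v)$ in row $j$, with $r_1=R_1=0$. Put $\bar r^2=Lt^2+\max_j(ER_j)^2$.

**Proposition 4.1.** *Suppose that $t\ge(1+8\tau)t_0$ and $n\ge C_\tau\bar r^2$. With probability at least $1-C/m$, the event $\mathcal E$ holds and every row satisfies $r_j\le C\bar r$ and*
$$\Delta_j\le(1+C\tau)\,r_j^2/n+C\big(|\boldsymbol\varepsilon_j|_n^2-1\big)^2 .$$

*Proof.* The condition on $n$ ensures that $\eta\le\tau$ and $P(\mathcal E)\ge1-C/m$. The first row is immediate from (1), so let $j\ge2$. Each further event used below fails with probability at most $Cm^{-3}$ in a given row.

By (F1), $\|Z_S\|_*\le\sqrt L+\sqrt{6\log m}$ and $R_j\le ER_j+\sqrt{6\log m}$. Together with (9), this gives $r\le C_1\bar r$ for an absolute constant $C_1$. In particular $r/\sqrt n\le\tau$.

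Define the deterministic set
$$\mathcal H=\{h:\ \|h\|=1,\ M(h)\le C_1\bar r/(\tau t)\}.$$
By (7) and (8),
$$E\max_{\mathcal H}h'x\le\sqrt L+ER_j+t_0C_1\bar r/(\tau t)\le C\bar r/\tau .$$
Hence (F1), (F2) and the condition on $n$ give, for every positive multiple $h$ of an element of $\mathcal H$,
$$|\mathbf Xh|_n\ge(1-\tau)\|h\|,\qquad |\langle\bar{\boldsymbol\varepsilon},\mathbf Xh\rangle|\le\tau\|h\| . \tag{12}$$

Now let $h$ be the error of a solution of (4). Comparing objective values gives
$$\eta\Pi(h)\le|\boldsymbol\varepsilon|_n-|\boldsymbol\varepsilon-\mathbf e|_n\le\langle\bar{\boldsymbol\varepsilon},\mathbf e\rangle .$$
Thus $F(h)\ge0$. By (11), $M(h)\le r\|h\|/(\tau t)$, so (12) applies to $h$. In particular $\mathbf e\ne\boldsymbol\varepsilon$, and $\widehat\sigma>0$.

The optimality condition for (4) now yields $\langle\boldsymbol\varepsilon-\mathbf e,\mathbf e\rangle\ge\widehat\sigma\eta\Pi(h)$. Equivalently,
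$$|\mathbf e|_n^2\le\widehat\sigma F(h)+(|\boldsymbol\varepsilon|_n-\widehat\sigma)\langle\bar{\boldsymbol\varepsilon},\mathbf e\rangle .$$
Since $\big|\widehat\sigma-|\boldsymbol\varepsilon|_n\big|\le|\mathbf e|_n$, (11) and (12) imply
$$|\mathbf e|_n^2\le\big\{(1+\tau)r/\sqrt n+2\tau|\mathbf e|_n\big\}\frac{|\mathbf e|_n}{1-\tau}.$$
Therefore
$$(1-\tau)\|h\|\le|\mathbf e|_n\le\frac{1+\tau}{1-3\tau}\,\frac r{\sqrt n}.$$
It follows that $|\widehat\sigma-1|\le3\tau$. Also,
$$\big|\widehat\sigma^2-|\boldsymbol\varepsilon|_n^2\big|=\big||\mathbf e|_n^2-2\langle\boldsymbol\varepsilon,\mathbf e\rangle\big|\le C\tau r/\sqrt n .$$
By (1), $\Delta_j\le\|h\|^2/\widehat\sigma^2+C(\widehat\sigma^2-1)^2$, which gives the claim. □

### 4.2. Summing over the Regressions

*Proof of Theorem 2.1.* Take $\tau=1/20$. Then $t_0\le C\sqrt{\log m}$, so a large $C_0$ ensures $t\ge(1+8\tau)t_0$. There are at most $Lq$ near vertices. Lemma 3.2 therefore gives $\bar r^2\le CL(t^2+N)$, and Proposition 4.1 applies. With probability at least $1-C/m$, all rows also satisfy $(|\boldsymbol\varepsilon_j|_n^2-1)^2\le C\log m/n$. Sum over $j$. □

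*Proof of Theorem 2.2(a).* Here $S=\{j-1\}$, one path covers the branch, and $t_0=\sqrt{2\log m}+C_\tau$. For small fixed $\tau$ and large $m$, Proposition 4.1 applies. By (9) and Lemma 3.2,
$$\|w_S\|_*\le1+\tau,\qquad ER_j\le\big(\tfrac12\log(1/\delta)\big)^{1/2}+C_\tau .$$
Using $(a+b)^2\le(1+\tau)a^2+(1+\tau^{-1})b^2$, we obtain
$$n\Delta_a(\eta)\le(1+C\tau)\,m\big(t^2+\tfrac12\log(1/\delta)\big)+C_\tau\sum_jY_j,$$
where
$$Y_j=1+Z_{j,S}^2+(R_j-ER_j)^2+n(|\boldsymbol\varepsilon_j|_n^2-1)^2$$
and $Z_{j,S}$ is $Z_S$ in row $j$, taken as zero for $j=1$. We have $EY_j\le5$. Hence $\sum_jY_j\le m\sqrt{\log m}$ with high probability. Choose $\tau$ small in terms of $\gamma$ and $\kappa$. □

*Proof of the upper bounds in Theorem 2.3.* We have $\mathrm{var}(y_j)\le K/0.36$. The chain, in any order, therefore belongs to $\mathcal T(2,0.36/K)$. This gives (a).

For the alternating variances in (c), $0.64K\le\mathrm{var}(y_j)\le K/0.36$. Consequently
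$$\rho_{j-1,j}\ge0.384,\qquad \rho_{kl}\le2.1\cdot0.8^{|k-l|}. \tag{13}$$
Thus $q\le C$, and Theorem 2.1 gives the bound. □

## 5. Lower Bounds for the Weighted Lasso

### 5.1. A Bound for Every Penalty

Throughout this section $n\ge m$ and all correlations are nonnegative. In row $j$, let $a=j-1$ and let $Q$ be the projection orthogonal to $\mathbf x_a$. Put $\vartheta=1+\sqrt{m/n}+\tau$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds, that $|Q\boldsymbol\varepsilon|_n\ge1-\tau$ in every row $j\ge2$, and that $|\mathbf Xh|_n\le\vartheta\|h\|$ for all $h$. By (F2) and chi-squared bounds, $\mathcal E'$ holds with high probability.

We repeatedly use the following consequence of Markov's inequality. If each row in a given set has a property with high probability, uniformly over these rows, then with high probability all but $o(m)$ of them have it.

Call row $j$ *simple* if $y_j=\phi y_{j-1}+\varepsilon_j$ with $\phi>0$ and $\phi^2\sigma_{j-1}^2\ge\sigma_j^2/2$. For $k<a$, define $c_k$, $v_k$ and $\mathbf v_k$ relative to $a$ as before. Put
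$$z=\sqrt n\langle\boldsymbol\varepsilon,\mathbf u_a\rangle,\qquad \widetilde Z_k=\sqrt n\langle Q\boldsymbol\varepsilon,\mathbf v_k\rangle/|Q\boldsymbol\varepsilon|_n .$$
Then $z$ is standard normal, and $\widetilde Z$ has the distribution of $v$. Define
$$\Psi(t)=\sup_{b\ge0,\ b\ne0}\frac{\big(\sum_kb_k\{\widetilde Z_k-t(1-c_k)\}\big)_+}{\|b\|_V},\qquad \Xi=\inf_{t\ge0}\big\{(t-2|z|)_+^2+\Psi(t)^2\big\}.$$
The function $\Psi$ is nonincreasing.

**Proposition 5.1.** *Let $\mu=(1+\tau)^2/\{(1-\tau)(1-2\tau)\}$. On $\mathcal E'$, in a simple row and for every $\lambda\ge0$,*
$$\|h\|^2\ge\min\Big\{\frac12,\ \frac{\Xi}{n\vartheta^4\mu^2}\Big\}.$$

*Proof.* The variance of $y_a$ given the other predecessors is $\sigma_a^2$. So if $\widehat\beta_a\le0$, then $\|h\|^2\ge\phi^2\sigma_a^2/\sigma_j^2\ge1/2$.

Otherwise the optimality conditions for (2) give
$$\langle\boldsymbol\varepsilon-\mathbf e,\mathbf u_a\rangle=\lambda,\qquad \langle\boldsymbol\varepsilon-\mathbf e,\mathbf x_k\rangle\le\lambda w_k .$$
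Since $\mathbf x_k=\langle\mathbf u_a,\mathbf x_k\rangle\mathbf u_a+Q\mathbf v_k$, it follows that
$$\langle\boldsymbol\varepsilon-\mathbf e,Q\mathbf v_k\rangle\le\lambda\big(w_k-\langle\mathbf u_a,\mathbf x_k\rangle\big)=\frac{\lambda|Q\mathbf v_k|_n^2}{w_k+\langle\mathbf u_a,\mathbf x_k\rangle}\le\lambda\frac{(1+\tau)^2}{1-2\tau}(1-c_k).$$
Multiply by $b_k\ge0$ and sum, using $|\sum b_k\mathbf v_k|_n\le\vartheta\|b\|_V$. With $t=\mu\sqrt n\lambda$, this gives
$$\vartheta\sqrt n\,|Q\mathbf e|_n\ge(1-\tau)\Psi(t).$$
The equality at $a$ gives
$$\sqrt n\,|\langle\mathbf e,\mathbf u_a\rangle|\ge(\sqrt n\lambda-|z|)_+\ge(t-2|z|)_+/\mu .$$
Finally, $\vartheta^2\|h\|^2\ge|\mathbf e|_n^2=|Q\mathbf e|_n^2+\langle\mathbf e,\mathbf u_a\rangle^2$, and $1-\tau\ge1/\mu$. □

Let $\zeta_k$, $k\in J$, be jointly normal with mean zero and unit variances. Suppose the largest eigenvalue of their correlation matrix is at most $\Lambda$. Put
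$$W(t)^2=\sum_J(\zeta_k-t)_+^2,\qquad \psi(t)=E(\zeta_k-t)_+^2 .$$
For $t\ge0$, integrating over $[t+1,t+2]$ gives $\psi(t)\ge ce^{-(t+2)^2/2}\ge ce^{-t^2}$. By (F1), $\mathrm{var}\,W(t)\le\Lambda$. Hence
$$W(t)^2\ge|J|\psi(t)/2\quad\text{with high probability, if }|J|\psi(t)/\Lambda\to\infty . \tag{14}$$

**Lemma 5.1.** *Let $J\subset\{1,\dots,a-1\}$, $d_k^2=1-c_k^2$ and $\zeta_k=\widetilde Z_k/d_k$. With $\Lambda$ and $W$ as above:*

*(a) $\Psi(t)^2\ge W(t)^2/\Lambda$.*

*(b) If $\sum_Jd_k^2\le1$, $\Lambda\le C$ and $|J|\to\infty$, then $\Xi\ge c|J|$ with high probability.*

*Proof.* For (a), take $b_k=(\zeta_k-t)_+/d_k$ on $J$ and zero elsewhere. Use $1-c_k\le d_k$ and $\|b\|_V^2\le\Lambda W(t)^2$.

For (b), take $b_k=(\zeta_k)_+/d_k$ on $J$. Then $\sum(1-c_k)b_k\le\sum d_k(\zeta_k)_+\le W(0)$. Hence $\Psi(t)\ge(W(0)-t)/\sqrt\Lambda$. With high probability $W(0)^2\ge|J|/4$ and $|z|\le W(0)/8$. Consider separately $t\ge W(0)/2$ and $t<W(0)/2$. □

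### 5.2. The Exact Constants

*Proof of Theorem 2.2(b).* Fix a small $\tau$. Give an edge of correlation $\rho$ the length $-\log\rho^2$, and put $l_0=-\log(1-\delta)\in[\delta,2\delta]$. Build a chain with unit variances in three consecutive parts.

1. The first $\lceil\tau m\rceil$ variables are independent of each other and of the rest.
2. The next edges have lengths $l_0(1+\tau)^i$ for $i=I,I-1,\dots,0$. Here $I$ is the least nonnegative integer with $l_0(1+\tau)^I\ge1$, so $I=o(m)$.
3. All remaining edges have length $l_0$.

This chain belongs to $\mathcal M(\delta)$. Consider the rows whose predecessor $a$ is at least $1/\tau$ edges into the third part. They are simple, and there are $(1-\tau-o(1))m$ of them.

Let $J$ be the set of predecessors whose distance from $a$ lies in $[l_0/\tau,\tau^2]$. At each such vertex, the next edge away from $a$ is at most $\tau$ times as long as the distance already covered. A vertex at distance $l$ has $s_k=e^l-1$. So consecutive values of $s_k$ in $J$ have ratio at most $1+2\tau$, and all are at most $4\tau^2$. If $\delta\le\tau^4$, the largest is at least $\tau^3/(3\delta)$ times the smallest.

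Let $R_J$ be the supremum defining $\Psi(0)$, restricted to $b$ supported on $J$. Set $R_J=0$ if $J$ is empty. By (5), Lemma 3.1(b) and (F1), with high probability
$$R_J^2\ge(1-C\tau^{1/4})\tfrac12\log(1/\delta)-\tau\log m . \tag{15}$$
For $\delta>\tau^4$ this is trivial when $m$ is large.

For $b\ge0$ supported on $J$, with $s^*=\max_Js_k$,
$$\sum b_k(1-c_k)\le\sum b_kc_ks_k=\mathrm{cov}\Big(B(s^*),\sum b_kv_k\Big)\le2\tau\|b\|_V .$$
Therefore $\Psi(t)\ge R_J-2\tau t$.

Put $H=2\log m+\frac12\log(1/\delta)$ and $t_1=(1-\tau)\sqrt{2\log m}$. With high probability, for all $t\ge t_1$,
$$(t-2|z|)_+^2+\Psi(t)^2\ge(1-\tau)t^2+(R_J-2\tau t)_+^2\ge(1-3\tau)(t^2+R_J^2)\ge(1-C\tau^{1/4})H .$$

For $t<t_1$ we use $\Psi(t)\ge\Psi(t_1)$. Apply Lemma 5.1(a) and (14) to the independent variables of the first part. Since $\psi(t_1)\ge m^{-(1-\tau)^2-o(1)}$, we get $\Psi(t_1)^2\ge m^\tau$ with high probability. This suffices if $H\le m^\tau$. If $H>m^\tau$, then $\log m$ is negligible relative to $H$, and (15) gives
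$$\Psi(t_1)^2\ge(R_J-2\tau t_1)_+^2\ge(1-C\tau^{1/4})H .$$

Thus $\Xi\ge(1-C\tau^{1/4})H$ with high probability. Since $\vartheta\to1+\tau$ and $H/n\to0$, Proposition 5.1 and (1) give $\Delta_j\ge(1-C\tau^{1/4})H/n$ for every penalty. Sum over the rows and choose $\tau$ small. □

### 5.3. Unequal Variances and Branching

From here on $\tau=1/20$, so $\vartheta\le3$.

*Proof of Theorem 2.3(b).* First take all variances equal to one. Every row $j>m/2$ is simple. Let $J=\{1,\dots,a-1\}$. We have $\rho_{kl}\le0.8^{|k-l|}$ and $d_k^2\ge0.36$, so $\Lambda\le25$. With $t_1^2=\frac12\log m$, Lemma 5.1(a) and (14) give $\Psi(t_1)^2\ge c\sqrt m$. Hence $\Xi\ge c\log m$ with high probability, and $\Delta^*\ge cm\log m/n$.

Now put $p=\min\{m,\,1+\lfloor\log K/\log6.25\rfloor\}$. The preceding bound suffices unless $p\ge\log m$, which we assume. Divide the variables into consecutive blocks of length $p$. At position $i=0,\dots,p-1$ of a block, use the innovation variance $K(0.16)^i\in[1,K]$.

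Let $U_i$ be the variance of the variable at position $i$, divided by $0.64^i$. Then
$$U_i=U_0+K\sum_{l=1}^i4^{-l}\in[K,4K].$$
Rows at positions $i\ge p/2$ are simple, and there are at least $cm$ of them. For such a row, let $J$ consist of positions $0,\dots,i-2$ of its block. The vertex at position $l$ has
$$s_l=U_{i-1}/U_l-1\in[4^{-l}/16,\ 4^{-l}/3].$$
So $\sum_Jd_k^2\le1$. The correlation between $v_l$ and $v_{l'}$ is at most $3\cdot2^{-|l-l'|}$, so $\Lambda\le9$. Lemma 5.1(b), Proposition 5.1 and (1) give $\Delta^*\ge cmp/n$. □

*Proof of Theorem 2.4.* Put $L'=\min(L-1,\lfloor m/4\rfloor)$. Let $p$ be the largest integer with $L'p\le m/2$ and $4^pL'^2m\delta\le1$. Since $L'^2m\delta\le\delta^{1/4}/16$, we have
$$L'p\ge c\min\{m,L\log(1/\delta)\}.$$

Let $y_1$ have variance one. Every other variable equals its parent plus an independent increment, whose variance we call the edge length. Attach $L'$ paths to vertex 1, each with $p$ vertices at distances $4^{-p}/L',\dots,4^{-1}/L'$ from vertex 1. Place the remaining vertices on one more path from vertex 1, with edges of length $2\delta$. List each path outward, with this path last. All variances are at most 2 and all lengths are at least $2\delta$. Thus $\Sigma\in\mathcal T(L,\delta)$.

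All rows on the last path except its first are simple. Let $l\le2m\delta$ be the distance from vertex 1 to $a$. Let $J$ contain the $L'p$ vertices of the other paths, at distances $l_k$ from vertex 1.

Given $y_a$, the covariance of $y_k$ and $y_{k'}$ is $l/(1+l)$, plus $\min(l_k,l_{k'})$ if they lie on the same path. Hence
$$\sum_Jd_k^2\le\sum_J(l_k+l)\le1$$
for large $m$. Each row of the conditional correlation matrix has sum at most
$$3+l\sum_{k'\in J}(l_kl_{k'})^{-1/2}\le3+4m\delta L'^24^p\le7 .$$
Lemma 5.1(b), Proposition 5.1 and (1) complete the proof. □

### 5.4. The Penalized Likelihood and Equi-Sparse Rules

*Proof of the lower bound in Theorem 2.3(c).* Put
$$H=K'\log(em/K'),\qquad t_1^2=\tfrac12\log(em/K').$$
Note that $\log m\le H\le m$. Work on $\mathcal E'$ with the rows $j>m/2$, and let $t_j=\sqrt n\lambda_j/\sigma_j$, with $\lambda_j$ in the original units. By (1) and $|\mathbf e|_n\le3\|h\|$, it is enough to show that $|\mathbf e|_n^2\ge cH/n$ in at least $cm$ rows. Rows with $|\mathbf e|_n>0.3$ already satisfy this, so we consider the others.

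*Small penalties.* Suppose $t_j\le t_1$. Let $Z_k=\sqrt n\langle\bar{\boldsymbol\varepsilon},\mathbf x_k\rangle$ for $k<j$. The optimality conditions give
$$\sqrt n\,|\langle\mathbf e,\mathbf x_k\rangle|\ge0.95\,(Z_k-1.2t_1)_+ .$$
By (13), the correlation matrix has bounded largest eigenvalue. Hence $\sum_k\langle\mathbf e,\mathbf x_k\rangle^2\le C|\mathbf e|_n^2$ on $\mathcal E'$. By (14), with high probability and for all such penalties,
$$n|\mathbf e|_n^2\ge cm\psi(1.2t_1)\ge cm(em/K')^{-0.72}\ge cH .$$

*Large penalties.* Suppose $t_j\ge c_1\sqrt Kt_1$ for a fixed $c_1>0$. We have $|\mathbf X\beta|_n\ge0.6$. So the fit $\mathbf f=\mathbf X\beta+\mathbf e$ satisfies $|\mathbf f|_n\ge|\mathbf X\beta|_n/2\ge0.3$. The optimality conditions give
$$\lambda|\mathbf f|_n\le\lambda\sum w_k|\widehat\beta_k|=\langle\boldsymbol\varepsilon-\mathbf e,\mathbf f\rangle\le\frac{|z|}{\sqrt n}|\mathbf X\beta|_n+|\boldsymbol\varepsilon|_n|\mathbf e|_n+|\mathbf e|_n|\mathbf f|_n .$$
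Thus $t_j\le2|z|+C\sqrt n|\mathbf e|_n$. Since $Kt_1^2\ge H/2\to\infty$, we again get $n|\mathbf e|_n^2\ge cH$ with high probability, for all such penalties.

*The two rules.* In the rows under consideration, $\widehat\sigma_j/\sigma_j\in[1/2,2]$. For the penalized likelihood, $t_j$ is therefore within a constant factor of $\sqrt n\,\xi\sigma_j$. For the equi-sparse rule, (13) shows that the maximum in (3) is within a constant factor of $\sqrt K$. So $t_j$ is within a constant factor of $\sqrt{nK}\,\nu/\sigma_j$.

In either case there is a number $t_*$ such that $t_j\le Ct_*$ in the rows of one parity, and $t_j\ge c\sqrt Kt_*$ in the rows of the other. If $Ct_*\le t_1$, the first group has small penalties. Otherwise the second group has large penalties. Either way, all but $o(m)$ rows of one parity satisfy the required bound. The exceptional rows do not depend on $\xi$ or $\nu$. □

## 6. Discussion

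The equi-angular rule is fair on Markov chains in a precise sense. In the regime of Theorem 2.2, one angle, chosen without knowledge of the correlations, matches in the worst case an oracle that tunes every regression separately. Chang and Tsay [5] remarked that the three methods share their asymptotic properties. Theorem 2.3(c) shows that this does not hold uniformly in the innovation variances, and it accounts for the pattern in their simulation.

The insensitivity is not complete. Geometrically decreasing variances cost $\log K$ under every rule. On trees with many leaves, polynomially small $\delta$ can make every rule as poor in order as the sample covariance matrix. These costs come from the $L_1$ penalty with the weights $w_k$. Subset selection [17] and the methods of [11] need no condition number bound. Our lower bounds do not cover other weights, such as those of an adaptive lasso.

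The results are bounds in probability for normal data, and the lower bounds assume $n\ge m$. We have not found the exact constants for permuted chains, or matching upper bounds for the other two rules. Dependence graphs with cycles also remain open.
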